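\documentclass[a4paper,11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RF}{\textsc{Random-Fit}}
\newcommand{\FF}{\textsc{First-Fit}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A tight analysis of Random-Fit for online unit interval coloring with a known clique bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Araki and Kobayashi showed that the Kierstead-Trotter algorithm uses $3\omega-3$ colors in the worst case on unit intervals with clique number $\omega$. The best published online bound is the $2\omega-1$ of \FF{}, even when $\omega$ is known. We analyze the algorithm that is given an upper bound $w$ on $\omega$, fixes a palette, and assigns to each interval a uniformly random available color. On $n$ unit intervals chosen by an oblivious adversary, it uses at most $(\gamma+\eps)w+O_\eps(\log n)$ colors with high probability, where $\gamma=1/(2-2\ln 2)<1.63$. A palette of $(\gamma-\eps)w$ colors does not suffice for this algorithm. We also obtain a deterministic algorithm which, given $w$ and $D$, uses at most $(\gamma+\eps)w+O_\eps(\log D)$ colors on any number of unit intervals whose endpoints are multiples of $1/D$.
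\end{abstract}

\section{Introduction}

In online unit interval coloring, $n$ closed intervals of length one arrive in sequence. Each must receive a permanent color on arrival, different from the colors of the earlier intervals that it meets, and the aim is to use few colors. If $G$ is the intersection graph, the offline optimum is its clique number $\omega(G)$. There are two standard models. In the \emph{interval model} the algorithm sees the endpoints. In the \emph{graph model} it only learns which earlier intervals meet the new one. As in the literature on online chain partitions~\cite{BFKKMM,BC,Cur}, we assume that the algorithm is given a bound $w\ge\omega(G)$. Randomized algorithms face an oblivious adversary, that is, the input and its order are fixed in advance.

\medskip
{\bf Previous Results and Our Results.}~
The algorithm of Kierstead and Trotter~\cite{KT} colors arbitrary intervals with $3\omega(G)-2$ colors. Araki and Kobayashi~\cite{AK} determined that its worst case on unit intervals is $3\omega(G)-3$. \FF{} does better there, with worst case $2\omega(G)-1$~\cite{CS,EL}. In the graph model, every deterministic algorithm can be forced to use $2w-1$ colors~\cite{Mic,BFKKMM}. In the interval model, the deterministic lower bound was raised from $\lfloor 3w/2\rfloor$~\cite{EL} to $\lceil 3w/2\rceil$~\cite{BC}, and recently by Curbelo~\cite{Cur} to $\lfloor(8w+1)/5\rfloor$. We know of no published upper bound with leading constant below $2$, deterministic or randomized.

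Throughout the paper, let
\[
\mu=2-2\ln 2=0.6137\ldots,\qquad \gamma=1/\mu=1.6294\ldots .
\]
We study \RF{}, which picks a uniformly random available color from a fixed palette. For every fixed $\eps>0$ we prove the following.
\begin{itemize}
\item Given $w$, \RF{} uses at most $(\gamma+\eps)w+O_\eps(\log n)$ colors, with high probability and in expectation (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). It works in the graph model, where no deterministic algorithm beats $2w-1$.
\item The constant $\gamma$ is the exact palette threshold of \RF{}. With $(\gamma-\eps)w$ colors, it runs out of colors with probability tending to one on an instance with $2w$ intervals (Theorem~\ref{thm:lower}).
\item In the graph model, no randomized algorithm achieves $(2-\eps)w+o(\log n)$, so the additive term has the right order (Theorem~\ref{thm:log}).
\item In the interval model, suppose that all endpoints are multiples of $1/D$, and that $w$ and $D$ are given. Then a deterministic algorithm uses at most $(\gamma+\eps)w+O_\eps(\log D)$ colors, regardless of $n$ (Theorem~\ref{thm:det}).
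\end{itemize}
Thus the leading constant drops from $2$ to less than $1.63$ whenever $n$ or $D$ is $2^{o(w)}$. For comparison, both are polynomial in $w$ for the worst-case instance of~\cite{AK}. The adversary of~\cite{Cur} bisects a range $\Theta(w)$ times, so it lies outside this regime. We do not settle the deterministic problem for arbitrary real endpoints, or the problem in which no clique bound is given.

The upper bound has two main ingredients. An exact symmetry shows that the colors missing around a point behave almost independently on its two sides. This reduces the problem to an extremal inequality for two cliques, whose best constant is $\mu$.

\medskip
{\bf Related Results.}~
Leonardi and Vitaletti~\cite{LV} showed that randomization does not improve the competitive ratio for intervals of arbitrary lengths. Ye et al.~\cite{YXWZL} showed that a random arrival order does not improve the worst case of \FF{} on unit intervals. Chybowska-Sok\'o{\l} et al.~\cite{CGJMP} gave a $(1+\sigma)$-competitive algorithm for lengths in $[1,\sigma]$. Like our deterministic algorithm, it reuses palettes periodically along the line. \RF{} is the vertex analogue of the randomized greedy edge coloring algorithm of Bar-Noy, Motwani and Naor~\cite{BMN}, which Dudeja, Goswami and Saks~\cite{DGS} analyzed with martingales for dense graphs and random orders. The independence of the two sides of an empty gap is known in random sequential adsorption as \emph{shielding}~\cite{Ev}. Lemma~\ref{lem:swap} is a version of this idea for interacting color classes.

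\section{Random-Fit algorithm}

We identify each interval with its left endpoint and call it a vertex. Two vertices $p,q$ are then adjacent if and only if $|p-q|\le1$. Several vertices may have the same location. They arrive in the order $v_1,\dots,v_n$. A color is \emph{available} for a vertex if no earlier neighbor has it. The algorithm has one parameter $N$, and $\{1,\dots,N\}$ is its \emph{palette}.

\medskip
\noindent\rule{\textwidth}{0.5mm}\\
{\bf\boldmath Random-Fit$(N)$}\\[-2mm]
\rule{\textwidth}{0.1mm}\\
On the arrival of a vertex $v$, do the following.\\
{\bf Step 1:} If some palette color is available for $v$, give $v$ one of the available palette colors uniformly at random.\\
{\bf Step 2:} Otherwise, give $v$ the smallest available color greater than $N$.\\[-2mm]
\rule{\textwidth}{0.1mm}
\medskip

The algorithm \emph{overflows} if it ever executes Step~2. Every vertex has at most $2\omega(G)-2$ neighbors, so the number of colors never exceeds $\max\{N,2\omega(G)-1\}$.

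Locations are used only in the analysis. For a real interval $J$, let $Y_t(J)$ be the set of palette colors that appear on none of the vertices $v_1,\dots,v_t$ located in $J$, and let $y_t(J)=|Y_t(J)|$. We write $Y_t[a,b]$ and $y_t[a,b]$ when $J=[a,b]$, and put
\[
f_t(z)=y_t[z-1,z+1].
\]
Exactly $f_t(v_{t+1})$ palette colors are available for $v_{t+1}$.

\section{Analysis}

We begin with the inequality that produces the constant $\mu$. Consider a graph formed by two disjoint cliques $L$ and $R$, in which the neighborhoods in $R$ of the vertices of $L$ are totally ordered by inclusion. Fix an arrival order and weights $a(v)\ge0$. The weight of a set is the sum of the weights of its elements. Define
\begin{equation}\label{eq:m}
m(v)=a(v)\bigl(1-a(\{\text{earlier neighbors of $v$ in the other clique}\})\bigr).
\end{equation}

\begin{lemma}\label{lem:two}
If $A=1-a(L)\ge0$ and $B=1-a(R)\ge0$, then some clique $Q$ (possibly empty) satisfies $m(Q)\ge\mu-AB$.
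\end{lemma}

\begin{proof}
Append two vertices adjacent to everything: first one of weight $A$ in $L$, then one of weight $B$ in $R$. Their $m$-values are $AB$ and $0$, and the other values do not change. It therefore suffices to find a clique with $m(Q)\ge\mu$ when $a(L)=a(R)=1$.

Partition $(0,1]$ into left-open segments of lengths $a(p)$, $p\in L$, in decreasing order of neighborhoods. Do the same for $R$. Let $\Omega\subseteq[0,1]^2$ consist of the left and bottom sides of the square, together with the products of the segments of all adjacent pairs $(p,q)\in L\times R$. The set $\Omega$ is compact, and decreasing a coordinate of one of its points gives another of its points. For $(u_1,u_2)\in\Omega$, the vertices of $L$ whose segments meet $(0,u_1]$ and the vertices of $R$ whose segments meet $(0,u_2]$ form a clique $Q(u_1,u_2)$.

Let $\Omega_1$ be the union of the rectangles of adjacent pairs in which $p$ arrives after $q$, and let $\Omega_2$ be the union of the remaining rectangles of $\Omega$. For $p\in L$, the value $m(p)$ is the integral over the segment of $p$ of the nonnegative function $s_1\mapsto 1-|\{s_2:(s_1,s_2)\in\Omega_1\}|$. The symmetric statement holds for $R$. Hence
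\[
m(Q(u_1,u_2))\ge u_1+u_2-\operatorname{area}(\Omega_1\cap\{s_1\le u_1\})-\operatorname{area}(\Omega_2\cap\{s_2\le u_2\}).
\]
For any random point $(U_1,U_2)$ of $\Omega$, this gives
\begin{equation}\label{eq:avg}
\E\, m(Q(U_1,U_2))\ge \E(U_1+U_2)-\iint_\Omega\max_{j=1,2}\Pr[U_j\ge s_j]\,ds_1\,ds_2 .
\end{equation}

We now choose the random point. Put
\[
g_1(s)=\max\{u:(s,u)\in\Omega\},\qquad g_2(s)=\max\{u:(u,s)\in\Omega\},
\]
and let $r=\max\{s:(s,s)\in\Omega\}$ and $r_0=\max\{0,r-\ln2\}$. Let $T$ have density $e^{r-s}$ on $[r_0,r]$, with the remaining probability $\theta=\max\{0,2-e^r\}$ placed at $0$. Let $(U_1,U_2)$ be $(T,g_1(T))$ or $(g_2(T),T)$ according to a fair coin. Since $g_j(T)\ge r$, for $0<s\le r$ we have
\[
\Pr[U_1\ge s]=\Pr[U_2\ge s]=\varphi(s):=\min\{1,e^{r-s}/2\}.
\]
Every point of $\Omega$ has $\min\{s_1,s_2\}\le r$, so the integrand in \eqref{eq:avg} equals $\varphi(\min\{s_1,s_2\})$ off the axes. Splitting $\Omega$ along the diagonal, the right side of \eqref{eq:avg} becomes $I_1+I_2$, where
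\[
I_j=\tfrac12\E\bigl(T+g_j(T)\bigr)-\int_0^r\varphi(s)\bigl(g_j(s)-s\bigr)\,ds .
\]
On $[r_0,r]$ the density of $T$ is $2\varphi$, so the terms with $g_j$ cancel there. Using $g_j(0)=1$ and $g_j\le1$, we obtain
\[
I_j\ge\frac\theta2+\int_{r_0}^r se^{r-s}\,ds-r_0=\frac\theta2+(1+r_0)e^{r-r_0}-1-r-r_0 .
\]
If $r\ge\ln2$, the last expression equals $1-\ln2$. Otherwise it equals $e^r/2-r$, which is at least $1-\ln2$. Thus $I_1+I_2\ge\mu$.
\end{proof}

The next lemma concerns the colors that are missing around a point $z$. It says that their behavior to the right of $z$ is almost unrelated to their behavior to the left.

\begin{lemma}\label{lem:swap}
Fix a time $t$, reals $z$ and $b\ge z+1$, and $\eta,M>0$. For each palette color $c$, let $h(c)\in[-M,M]$ be determined by the colors of those of $v_1,\dots,v_t$ that are located in $(-\infty,z+1]$. With probability at least $1-2e^{-\eta^2N/(2M^2)}$,
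\[
\Bigl|\sum_{c\in Y_t[z-1,b]}h(c)-\frac{y_t[z-1,b]}{f_t(z)}\sum_{c\in Y_t[z-1,z+1]}h(c)\Bigr|\le\eta N ,
\]
where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
Consider a run of the algorithm on $v_1,\dots,v_t$, and let $\Gamma=Y_t[z-1,z+1]$. Let $\pi$ be a permutation of $\Gamma$, extended by the identity to all other colors. Apply $\pi$ to the colors of the vertices in $[z-1,\infty)$. No vertex in $[z-1,z+1]$ changes color.

If $v\le z$, then $v$ and all its neighbors keep their colors. If $v>z$, then $\pi$ is applied to $v$ and all its neighbors. In both cases the color of $v$ obeys the rule of the algorithm, and the number of palette colors available for $v$ is unchanged. So the result is a run with the same probability, the same $\Gamma$ and the same function $h$. The operation is a bijection on the runs with this $\Gamma$.

Applying a uniformly random $\pi$ therefore preserves the distribution of the run. Given the original run, it turns $Y_t[z-1,b]$ into a uniformly random subset of $\Gamma$ of the same size, which is at most $N$. Hoeffding's inequality for sampling without replacement~\cite{Ho} gives the claim.
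\end{proof}

Now fix $\eps\in(0,\mu)$ and an input with $\omega(G)\le(\mu-\eps)N$. Put $\delta=\eps/2$ and assume $\delta N\ge2$. Let $\eta\in(0,1)$ be a small constant, to be chosen in terms of $\eps$. Until the end of the proof of Theorem~\ref{thm:upper}, the constants in $O(\cdot)$ depend only on $\eps$, and not on $\eta$.

Let $\tau$ be the first time $t<n$ at which $f_t(v)<\delta N$ for some vertex $v$ of $G$, whether or not $v$ has arrived. Let $\tau=n$ if there is no such time. Put $f^*_t(v)=\max\{f_t(v),\delta N\}$. For $t<\tau$, the functions $f^*_t$ and $f_t$ agree on all vertices.

Fix a vertex $x$. Partition the vertices in $[x-1,x+1]$ into a clique $L$ located in $[x-1,x]$ and a clique $R$ located in $[x,x+1]$, splitting those at $x$ arbitrarily. Let $L_t$ and $R_t$ be their intersections with $\{v_1,\dots,v_t\}$. For $v=v_{t+1}\in L\cup R$, put
\[
\kappa(v)=\frac{y_t([v-1,v+1]\cup[x-1,x+1])}{f^*_t(v)\,f^*_t(x)}\le\frac1{\delta N}.
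\]
Define
\[
A_t=\prod_{p\in L_t}(1-\kappa(p)),\qquad B_t=\prod_{q\in R_t}(1-\kappa(q)).
\]
Since $|L|,|R|\le N$ and $\kappa\le1/2$, we have $A_t,B_t\ge e^{-2/\delta}$. Give $v=v_{t+1}$ the weight $a(v)=A_t\kappa(v)$ if $v\in L$, and $a(v)=B_t\kappa(v)$ if $v\in R$. Then $A_t=1-a(L_t)$ and $B_t=1-a(R_t)$. Define $m$ by \eqref{eq:m}.

\begin{lemma}\label{lem:local}
There is $c_0=c_0(\eps,\eta)>0$ such that, with probability $1-O(n^4e^{-c_0N})$, the following hold for every vertex $x$.
\begin{itemize}
\item[(a)] $|f_t(x)-NA_tB_t|\le\eta N$ for all $t\le\tau$.
\item[(b)] $m(v)\le(1+O(\eta))/N$ for all $v\in L_\tau\cup R_\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
We write $\E_t$ for expectation given the colors of $v_1,\dots,v_t$. Each application of Azuma's inequality or Lemma~\ref{lem:swap} below fails with probability at most $2e^{-c_0N}$. We count the applications at the end.

(a) Let $t<\tau$ and $v=v_{t+1}\in L\cup R$. The number $f_t(x)$ decreases by one with probability $\kappa(v)f_t(x)$ and is otherwise unchanged. Meanwhile, $A_tB_t$ is multiplied by $1-\kappa(v)$. Other vertices affect neither quantity. Hence $f_t(x)/(A_tB_t)$, stopped at $\tau$, is a martingale starting at $N$. Its increments are $O(1)$, and they vanish outside a fixed set of at most $2N$ steps. Azuma's inequality and $A_tB_t\le1$ give (a).

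(b) By reflection it suffices to treat a vertex $q\in R$. Let $S$ be the set of non-neighbors of $q$ in $L$, and put
\[
\sigma_t=a(S\cap L_t)/A_t=O(1).
\]
Our aim is to show that the colors of $S$ supply $q$ with at least about $\sigma_t\,y_t[x-1,q+1]$ available colors when it arrives.

Let $V^+$ consist of $R$ and all vertices to the right of $x+1$. For $b\ge x+1$, let $Z_t(b)$ be the set of palette colors that at time $t$ appear on no vertex of $V^+$ located at or before $b$. We give each palette color $c$ a \emph{score} $h_t(c)$ as follows.
\begin{itemize}
\item As long as $c$ does not appear on $L$, its score is $-\sigma_t$.
\item When $c$ is given to $p\in L$, its score becomes $1$ if $p\in S$, and $0$ otherwise.
\item After that, the score is multiplied by $1-1/f^*_t(v)$ in each step $t+1$ such that $v=v_{t+1}\in R$ is adjacent to $p$ and $c\in Z_t(v+1)$. It is unchanged in other steps.
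\end{itemize}
The scores are $O(1)$ and are determined by the colors of the vertices in $[x-2,x+2]$. Put
\[
H_t(b)=\sum_{c\in Z_t(b)}h_t(c),\qquad \bar H_t=\max_{x+1\le b\le x+2}|H_t(b)|.
\]
Then $\bar H_0=0$. We claim that
\begin{equation}\label{eq:H}
\bar H_t=O(\eta N)\qquad\text{for all }t\le\tau .
\end{equation}
Fix $b\in[x+1,x+2]$ and $t<\tau$. Write $v=v_{t+1}$ and $\Delta=H_{t+1}(b)-H_t(b)$. We have $\Delta=0$ except in the following two cases.

\smallskip
\emph{Case 1: $v\in L$.} The set $Z_t(b)$ does not change. Its colors that do not yet appear on $L$ are exactly those of $Y_t[x-1,b]$. Let $y=y_t[x-1,b]$, let $\chi$ be the indicator that $v$ receives one of these colors, and let $\iota$ be the indicator of $v\in S$. From $\sigma_{t+1}(1-\kappa(v))=\sigma_t+\iota\kappa(v)$ we get
\[
\Delta=\iota\chi-\sigma_{t+1}(y-\chi)+\sigma_ty=(\iota+\sigma_{t+1})\bigl(\chi-\kappa(v)y\bigr).
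\]
So $\Delta=O(1)$, and the first factor is known at time $t$. Moreover,
\[
\E_t\chi-\kappa(v)y=\frac1{f_t(v)}\Bigl(y_t[v-1,b]-\frac{y}{f_t(x)}\,y_t[v-1,x+1]\Bigr).
\]
Apply Lemma~\ref{lem:swap} with $z=x$ and with $h$ the indicator of $Y_t[v-1,x+1]$. It bounds the absolute value of the bracket by $\eta N$. Hence $|\E_t\Delta|=O(\eta)$.

\smallskip
\emph{Case 2: $v\in V^+$ and $v\le b$.} Put $b'=\max\{b,v+1\}$ and $\lambda=1/f_t(v)\le1/(\delta N)$. A color of $Z_t(b)\setminus Z_t(b')$ appears in $(b,v+1]$. It is not available for $v$, and its score does not change.

Now let $c\in Z_t(b')$. All neighbors of $v$ lie in $L\cup V^+$, and those in $V^+$ do not have color $c$. If a neighbor in $L$ has color $c$, then $v\in R$, the color stays in $Z_{t+1}(b)$, and its score is multiplied by $1-\lambda$. Otherwise $c$ is available for $v$. Then it keeps its score, and it leaves $Z_t(b)$ with probability $\lambda$. In both situations its expected contribution is multiplied by $1-\lambda$. Thus
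\[
\E_t\Delta=-\lambda H_t(b'),\qquad |\Delta|\le O(1)+\lambda N=O(1).
\]

If $b'\le x+2$, then $|H_t(b')|\le\bar H_t$. Suppose that $b'>x+2$. A vertex of $L$ located at $x$ is adjacent to $q$, so its color has score $0$. Therefore $H_t(b')$ and $H_t(x+2)$ are the sums of the scores over $Y_t[x,b']$ and $Y_t[x,x+2]$, respectively. Lemma~\ref{lem:swap} with $z=x+1$ and $h=h_t$ gives $|H_t(b')|\le|H_t(x+2)|+\eta N$. In either case,
\[
|\E_t\Delta|\le(\bar H_t+\eta N)/(\delta N).
\]

\smallskip
Case 1 occurs in a fixed set of at most $N$ steps, and Case 2 in a fixed set of at most $2N$ steps. By Azuma's inequality, $H_t(b)$, stopped at $\tau$, stays within $\eta N$ of the sum of its conditional expected increments. Consequently, for $t\le\tau$,
\[
\bar H_t\le O(\eta N)+\frac1{\delta N}\sum_{i<t:\ v_{i+1}\in[x,x+2]}\bar H_i .
\]
The sum has at most $2N$ terms. Induction gives $\bar H_t\le O(\eta N)\,(1+1/(\delta N))^{2N}$, which proves \eqref{eq:H}.

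Suppose now that $q=v_{t+1}$ with $t<\tau$, and let $y=y_t[x-1,q+1]$. The palette colors available for $q$ are the $y$ colors of $Y_t[x-1,q+1]$ and the colors of $Z_t(q+1)$ that appear on $S$. The latter have scores at most $1$, with sum $H_t(q+1)+\sigma_ty$. By \eqref{eq:H},
\[
f_t(q)\ge(1+\sigma_t)y-O(\eta N).
\]
The second factor in the definition \eqref{eq:m} of $m(q)$ is $A_t+a(S\cap L_t)=A_t(1+\sigma_t)$. Using (a) and $f_t(x),f_t(q)\ge\delta N$, we conclude that
\[
m(q)=\frac{A_tB_t}{f_t(x)}\cdot\frac{(1+\sigma_t)y}{f_t(q)}\le\frac{1+O(\eta)}N .
\]

Finally, the quantities above depend on $b$ only through the set of vertices in $(x+1,b]$. There are thus $O(n)$ choices for each of $x,q,b,t$, and a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,\mu)$ there are $C_0,c_0>0$ with the following property. Let $G$ be a unit interval graph with $n$ vertices, in an order fixed in advance, and let $\omega(G)\le(\mu-\eps)N$. With probability at least $1-C_0n^4e^{-c_0N}$, every vertex has at least $\eps N/2$ available palette colors under \RF$(N)$. In particular, on this event the algorithm does not overflow.
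\end{theorem}

\begin{proof}
Taking $C_0$ large, we may assume $\delta N\ge2$. Suppose that the conclusions of Lemma~\ref{lem:local} hold, and fix a vertex $x$. By (b), every clique $Q\subseteq L_\tau\cup R_\tau$ has $m(Q)\le\mu-\eps+O(\eta)$. The neighborhoods in $R_\tau$ of the vertices of $L_\tau$ are nested, so Lemma~\ref{lem:two} gives $A_\tau B_\tau\ge\eps-O(\eta)$. By (a),
\[
f_\tau(x)\ge(\eps-O(\eta))N\ge\delta N,
\]
provided that $\eta$ is small enough in terms of $\eps$. This holds for every $x$, so $\tau=n$. Hence $f_t(v_{t+1})\ge\delta N$ for all $t<n$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\eps>0$, and fix an input of $n\ge2$ unit intervals with $\omega(G)\le w$. Then \RF$(\lceil(\gamma+\eps)w\rceil)$ uses at most $(\gamma+\eps)w+O_\eps(\log n)$ colors, both with probability at least $1-1/n$ and in expectation.
\end{corollary}

\begin{proof}
Let $N=\lceil(\gamma+\eps)w\rceil$, and apply Theorem~\ref{thm:upper} with $\mu-1/(\gamma+\eps)$ in place of $\eps$. There is $C=C(\eps)$ such that, if $N\ge C\log n$, overflow has probability at most $1/n$. At most $n$ colors are ever used, so the expectation is then at most $N+1$. If $N<C\log n$, the algorithm always uses at most $\max\{N,2w-1\}\le2C\log n$ colors.
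\end{proof}

We turn to lower bounds. The first shows that $\mu$ cannot be increased in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
For every even $w$ there is an input of $2w$ unit intervals with $\omega(G)=w$ such that the following holds. For fixed $\eps>0$ and any $N=N(w)\le(\gamma-\eps)w$, \RF$(N)$ overflows with probability tending to $1$ as $w\to\infty$.
\end{theorem}

\begin{proof}
Let $w=2k$ and $d=1/(4k)$. For $1\le i\le k$, put
\[
p_i=-id,\qquad p'_i=(i-1)d,\qquad q'_i=1-(i-1)d,\qquad q_i=1+id .
\]
The vertices $p_i$ and $q_i$ arrive first. They are followed by $k$ rounds, and in round $i$ the vertices $p'_i$ and $q'_i$ arrive.

The left vertices $p_i,p'_i$ form a clique. So do the right vertices $q_i,q'_i$, and so do all the primed vertices. No $p_i$ is adjacent to a $q_j$. The pairs $p'_iq_j$ and $q'_ip_j$ are edges exactly when $j<i$. If $j$ is the largest index with $q_j$ in a clique, then the clique has at most $j+k+(k-j)=w$ vertices, and the same holds for $p_j$. Hence $\omega(G)=w$.

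Overflow is certain if $N<w$. Otherwise, passing to a subsequence, we may assume that $k/N\to\alpha$, where $1-\ln2<\alpha\le1/2$.

The colors of $(p_1,\dots,p_k)$ and $(q_1,\dots,q_k)$ are independent, uniformly random sequences of distinct palette colors. At first we expose only the two underlying sets. We expose the colors of $p_i$ and $q_i$ at the end of round $i$. The rounds so far do not depend on the order of the unexposed colors, so this order remains uniform.

After $i$ rounds, let $F$ be the number of unused palette colors. Let $X$ be the number of colors of $q_{i+1},\dots,q_k$ that appear on no left vertex, and define $X'$ symmetrically. Exactly $F+X$ palette colors are available for $p'_{i+1}$. Initially, $F/N\to(1-\alpha)^2$ and $X/N,X'/N\to\alpha(1-\alpha)$ in probability. Each variable changes by at most $2$ per round. While $F+X$, $F+X'$ and $k-i$ are all of order $N$, the conditional expected changes are, up to $O(1/N)$,
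\[
\Delta F=-\frac F{F+X}-\frac F{F+X'},\qquad \Delta X=-\frac X{F+X}-\frac X{k-i},
\]
and symmetrically for $X'$.

Put $s=(k-i)/N$. The corresponding differential equations are solved by $F=Nu^2$ and $X=X'=Nsu$, where $du/ds=1/(u+s)$ and $u=1-\alpha$ at $s=\alpha$. Explicitly,
\[
s=2e^{u+\alpha-1}-u-1 .
\]
Let $s_0=2e^{\alpha-1}-1$, which is positive because $\alpha>1-\ln2$. As $u$ decreases from $1-\alpha$ to $s_0/2$, the value of $s$ decreases but stays above $s_0$. So $u+s\le1$, and all the scaled denominators stay bounded away from zero.

We use the differential equation theorem~\cite[Theorem 5.1]{Wo}. It applies to a fixed number of variables with bounded increments, whose conditional expected increments are given up to $o(1)$ by Lipschitz functions of the time and the variables, all scaled by $1/N$. It states that, with probability $1-o(1)$, the variables follow the solution within $o(N)$ for as long as the solution stays away from the boundary of the bounded domain where these hypotheses hold.

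At $u=s_0/2$ we thus have, with probability $1-o(1)$,
\[
F+X\le(s_0/2+o(1))N<k-i .
\]
The vertices $p'_{i+1},\dots,p'_k$ are pairwise adjacent, and each is adjacent to all earlier neighbors of $p'_{i+1}$. Together they have at most $F+X$ palette colors to choose from, so the algorithm overflows.
\end{proof}

The second lower bound shows that, in the graph model, any leading constant below $2$ requires an additive term of order $\log n$. We adapt the deterministic strategy of~\cite{Mic,BFKKMM} and guess the responses of the algorithm in many copies, a standard device in randomized lower bounds (see~\cite{BMN,LV}).

\begin{theorem}\label{thm:log}
Fix $\eps\in(0,1)$ and let $w\ge6/\eps$. For every randomized algorithm in the graph model, there is an input with $\omega(G)\le w$ and $n=2^{O_\eps(w)}$ on which it uses at least $(2-\eps)w$ colors with probability at least $1-e^{-w}$.
\end{theorem}

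\begin{proof}
Let $K=\lceil3/\eps\rceil$ and $g=\lceil w/K\rceil$. Present two cliques $L$ and $R$ of size $w$ with no edges between them. A \emph{pattern} consists of a number $\ell\in\{0,\dots,K\}$ and a labeling in which each of $1,\dots,\ell$ occurs exactly $g$ times in each clique, and all other vertices have label $0$. The number of patterns is $P\le(K+1)^{2w}$.

Given a pattern, let $d=1/(4K)$. Place the vertices of $R$ with label $j$ at $1+jd$. Place those of $L$ with label $j\ge1$ at $-1+(j-1)d$, and those with label $0$ at $-1+Kd$. For $1\le j<\ell$, present $g$ new vertices at $jd$. They are adjacent to the vertices of $L$ with label $0$ or greater than $j$, and to the vertices of $R$ with label at most $j$. All new vertices form a clique. A clique misses $L$ or $R$, and it misses at least $g$ vertices of the other for each location $jd$ that it uses. So the clique number remains $w$.

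Suppose that $L$ and $R$ share $k$ colors. Some pattern has $\ell=\lfloor k/g\rfloor$ and, for each $j\ge1$, the same colors on the vertices labeled $j$ in $L$ and in $R$. For this pattern, each new vertex has all $2w-k$ colors of $L\cup R$ in its neighborhood. The number of colors is then at least
\[
2w-k+(\ell-1)g\ge2w-2g\ge(2-\eps)w .
\]

Present $wP$ distant copies of this construction in turn, with independent uniformly random patterns. In each copy, the algorithm colors $L$ and $R$ before it learns anything about the pattern. Hence some copy has the required pattern with probability at least $1-(1-1/P)^{wP}\ge1-e^{-w}$. Averaging fixes one such input, and it has at most $3w^2P$ vertices.
\end{proof}

\section{Deterministic algorithm}

In this section the algorithm sees the locations. They lie on the grid $\frac1D\mathbb Z$, where $D\ge2$ is a known integer. We replace the random choices by Spencer's hyperbolic cosine rule~\cite{Sp}, in the following form.

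\begin{lemma}\label{lem:cosh}
In each of at most $T$ steps, we are offered a finite list of vectors in $[-1,1]^d$ with average zero, and must choose one. Given $T$ and $d$, a deterministic online rule keeps every coordinate of the sum of the chosen vectors at most $\sqrt{2T\ln(2d)}$ in absolute value.
\end{lemma}

\begin{proof}
Let $\theta=\sqrt{2\ln(2d)/T}$, and let $W$ denote the sum. Choose the vector that minimizes the new value of $\Phi=\sum_j\cosh(\theta W_j)$. The average of the new values over the list is at most $e^{\theta^2/2}$ times the old value. Hence $e^{\theta|W_j|}/2\le\Phi\le de^{\theta^2T/2}$ at all times.
\end{proof}

We first handle inputs that occupy a bounded part of the line.

\begin{lemma}\label{lem:short}
For $\eps\in(0,\mu)$ and a positive integer $K$, there is $C=C(\eps,K)$ such that the following holds whenever $N\ge C\log D$. A deterministic online algorithm uses at most $N$ colors on every input located in $[0,K)\cap\frac1D\mathbb Z$ with $\omega(G)\le(\mu-\eps)N$.
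\end{lemma}

\begin{proof}
There are at most $KN$ vertices. Let $\mathcal J$ be the family of closed intervals with grid endpoints in $[-1,K+1]$, so $|\mathcal J|=O(K^2D^2)$. When $v=v_{t+1}$ receives an available palette color, define $\xi_t(J)$ for $J\in\mathcal J$ by
\begin{equation}\label{eq:rec}
y_{t+1}(J)=y_t(J)-\mathbf 1[v\in J]\,\frac{y_t(J\cup[v-1,v+1])}{f_t(v)}+\xi_t(J).
\end{equation}
If $v\in J$, the union in \eqref{eq:rec} belongs to $\mathcal J$. The vector $\xi_t$ has entries in $[-1,1]$, and its average over the available palette colors is zero. The algorithm chooses the color by Lemma~\ref{lem:cosh}, with $T=KN$. Let $\eta=(\eps/8)e^{-4K/\eps}$. For large $C$, all partial sums of each $\xi_t(J)$ are at most $\eta N$ in absolute value.

We must show that an available palette color always exists. Fix an input. For large $C$, Theorem~\ref{thm:upper} and Azuma's inequality show that some run of \RF$(N)$ on this input has two properties. Every vertex has at least $\eps N/2$ available palette colors, and the partial sums of its error terms in \eqref{eq:rec} are also at most $\eta N$ in absolute value. Mark the quantities of this run with primes.

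Suppose that the deterministic algorithm has colored $v_1,\dots,v_t$. For $i\le t$, put $d_i=\max_{J\in\mathcal J}|y_i(J)-y'_i(J)|$. For $0\le y\le f$ and $f,f'>0$, we have
\[
|y/f-y'/f'|\le(|y-y'|+|f-f'|)/f' .
\]
Subtracting the two versions of \eqref{eq:rec} and summing therefore gives
\[
d_i\le2\eta N+\frac4{\eps N}\sum_{j<i}d_j .
\]
Thus $d_t\le2\eta Ne^{4K/\eps}=\eps N/4$, and $f_t(v_{t+1})\ge\eps N/4>0$.
\end{proof}

\begin{theorem}\label{thm:det}
For every $\eps>0$ there is a deterministic online algorithm in the interval model which, given $w$ and $D\ge2$, uses at most $(\gamma+\eps)w+O_\eps(\log D)$ colors on every sequence of unit intervals with endpoints in $\frac1D\mathbb Z$ and $\omega(G)\le w$.
\end{theorem}

\begin{proof}
Choose an integer $K\ge2$ and $\eps'\in(0,\mu)$ with
\[
\frac K{(K-1)(\mu-\eps')}\le\gamma+\frac\eps2 .
\]
Call $[j,j+1)$ block $j$. We distribute the vertices online among groups $0,\dots,K-1$, never putting a vertex of block $j$ in group $j\bmod K$.

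In each block we run a separate copy of Lemma~\ref{lem:cosh} with $T=w$. There is one coordinate for each permitted group $g$ and each initial or final segment $J$ of the grid points of the block. Putting $v$ in group $g'$ adds
\[
\mathbf 1[v\in J]\Bigl(\mathbf 1[g=g']-\frac1{K-1}\Bigr)
\]
to this coordinate. These vectors average to zero over the permitted $g'$, and there are at most $2KD$ coordinates.

A clique lies in some range $[z,z+1]$. This range contains at most $w$ vertices, and it is the union of a final segment of one block and an initial segment of the next. So each group has clique number at most
\[
w'=\frac w{K-1}+2\sqrt{2w\ln(4KD)} .
\]

Give each group its own palette of size $N=\lceil\max\{w'/(\mu-\eps'),\,C(\eps',K)\log D\}\rceil$. The blocks forbidden to a group divide it into pieces of $K-1$ consecutive blocks, with no edges between different pieces. We color each piece by a translated copy of the algorithm of Lemma~\ref{lem:short}, using the palette of its group. The number of colors is at most
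\[
KN\le(\gamma+\eps/2)w+O_\eps\bigl(\sqrt{w\log D}+\log D\bigr)\le(\gamma+\eps)w+O_\eps(\log D).\qedhere
\]
\end{proof}

\end{document}
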